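# Factor Grouping and the Weighting Matrix: When Efficient Weighting Is Inefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Ordered-Weighted-LASSO (OWL) estimator of the stochastic discount factor needs a weighting matrix for the pricing errors. We ask whether the efficient choice remains best once a penalty must group $K$ correlated factors into $G$ unknown themes, and show that the ranking can reverse.

Suppose that the data are i.i.d. and sub-Gaussian, that there is a fixed number of large, pervasive themes, and that cross-loadings and pricing errors are small. Then suitably tuned OWL with identity weighting recovers the themes exactly, and its estimates of their risk prices are asymptotically normal without de-biasing. Both $K$ and the number $N$ of test assets may exceed the sample size $T$.

We then study a Gaussian model with traded factors, large equicorrelated themes of equal size, well separated risk prices and $N<T$. Under Hansen–Jagannathan weighting, we find the smallest squared error attainable by any convex penalty that is invariant under permutations and sign changes, even one chosen with knowledge of the truth. If $G^3\ll K$, it is of order $G^3\log(K/G^3)/T$, with an exact constant that OWL attains. If $G^3\gg K$, it equals to first order the unpenalized error, of order $K/T$. Given enough test assets with weakly correlated residuals, identity-weighted OWL instead matches the maximum likelihood estimator that knows the themes, whose error is of order $G/T$.

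**JEL classification:** C13, C38, C55, G12

**Keywords:** Factor Correlation, Stochastic Discount Factor, Weighting Matrix, OWL, Oracle Property

## 1 Introduction

Many published factors are variations on a few ideas. Jensen et al. (2023), for example, sort 153 factors into 13 themes. Sun (2023) proposes to let a penalty find such groups. The risk prices in a linear stochastic discount factor (SDF) are estimated by minimizing squared pricing errors plus the OWL penalty, which can give correlated factors equal coefficients. That paper considers two weighting matrices, the identity and the Hansen–Jagannathan (HJ) matrix. It adopts the identity so as not to favour particular test assets, and it refrains from testing because the estimator is biased.

Classical theory suggests that the identity sacrifices precision (Hansen, 1982). With Gaussian returns and traded factors, HJ weighting yields the maximum likelihood estimator, and it does so whether or not known themes are imposed. In this paper we ask what happens when the themes are unknown and the penalty has to find them. We obtain three findings.

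First, under identity weighting, OWL can find the themes at no first-order cost. For a fixed number of large, pervasive themes, with small cross-loadings and pricing errors, there is a range of tuning parameters over which two factors receive the same nonzero magnitude exactly when they share a theme. Over the same range, the estimated theme prices are asymptotically normal and centred. The result accounts for the estimation of means and covariances, and the correlation within a theme need not be close to one.

Second, in a Gaussian benchmark with equal themes and well separated prices, no symmetric convex penalty can do this under HJ weighting. Such a penalty forces the factors' pricing errors to be ordered like their coefficients. Each theme then needs its own interval of pricing errors, as wide as the sampling noise. The $k$-th interval is centred $2k-1$ half-widths from zero, so the squared bias is proportional to

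$$A_G:=\sum_{k=1}^G(2k-1)^2=\frac{G(4G^2-1)}{3}.$$

We determine the best attainable error exactly, to first order, on both sides of the threshold $G\asymp K^{1/3}$. Below it, the linear OWL weights are optimal among all symmetric convex penalties. Above it, none of these penalties helps.

Third, in the same benchmark with enough test assets, identity-weighted OWL is as accurate as maximum likelihood with known themes. Its squared error can be smaller than that of the best HJ-weighted estimator by a factor $K^{2/3-\epsilon}$, even though the error is measured by the HJ distance itself.

The paper is theoretical. Section 3.3 sets out what the results do not cover.

### Related literature

The penalty is the OSCAR penalty of Bondell and Reich (2008), generalized by Figueiredo and Nowak (2016). These papers and Sun (2023) give conditions under which a pair of coefficients is tied. Sun (2023, 2025) proves oracle inequalities, and Sun (2021) obtains asymptotic normality after a de-biasing step.

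The closest results on recovering groups are those of Bogdan et al. (2022), who characterize pattern recovery by sorted-$\ell_1$ penalties, and Hejný et al. (2024). The latter show that, for a nonsingular design of fixed dimension, recovery with probability tending to one requires a penalty so large that the rescaled estimation error diverges. We show that the weighting matrix can remove this conflict, and we compute its exact cost under HJ weighting.

Lower bounds for penalized least squares are known for separable penalties (Zhang et al., 2017), for large signals (Bellec, 2018), and for convex penalties with Gaussian or rotationally invariant designs (Celentano and Montanari, 2022; Tan et al., 2026). Our bound concerns block-correlated factors and holds simultaneously for all symmetric convex penalties. To our knowledge, neither the cube-root threshold nor the reversal has appeared before.

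Optimal weighting can perform badly in small samples because the matrix is estimated with noise (Altonji and Segal, 1996), and Carrasco and Nokho (2024) regularize the HJ distance when there are many assets. Our effect is different, since the estimated matrix cancels from the objective. Jia and Rohe (2015) reweight a regression to flatten its spectrum, whereas here it pays to keep the spectrum steep. Paul et al. (2008) and Giglio and Xiu (2021) exploit pervasive factors through explicit principal components. Bühlmann et al. (2013) cluster the regressors in a first step.

We borrow several techniques. Theorem 2.1 uses a primal–dual witness argument (Wainwright, 2009), with a condition in the style of Tropp (2006). A fusion radius that grows with the group size is known for convex clustering (Panahi et al., 2017). Bounding the error by a distance to the subdifferential follows Oymak and Hassibi (2016).

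Section 2 introduces the model and studies identity weighting. Section 3 compares the two weighting matrices, and Section 4 concludes. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Model

We observe $N$ excess returns $R_t$ and $K$ factors $f_t$ for $t=1,\dots,T$. The SDF $1-b'(f_t-\mathrm Ef_t)$ has pricing errors $\mu_R-Cb$, where $\mu_R=\mathrm ER_t$ and $C=\mathrm{Cov}(R_t,f_t)$. Let $\hat\mu$ and $\hat C$ be the sample analogues. Sample covariances have divisor $T$, and $\|\cdot\|$ is the Euclidean or operator norm. For a weighting matrix $W$ and a penalty $\Omega$,

$$\hat b\in\arg\min_b\ \tfrac12(\hat\mu-\hat Cb)'W(\hat\mu-\hat Cb)+\Omega(b).\tag{1}$$

The OWL penalty of Sun (2023) is

$$\Omega_\omega(b)=\sum_{i=1}^K\omega_i|b|_{[i]}=\lambda_1\|b\|_1+\lambda_2\sum_{i<j}\max(|b_i|,|b_j|),\qquad\omega_i=\lambda_1+(K-i)\lambda_2,\tag{2}$$

where $|b|_{[1]}\ge\dots\ge|b|_{[K]}$, $\lambda_1\ge0$ and $\lambda_2>0$.

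The factors are partitioned into *themes* $I_1,\dots,I_G$ and a possibly empty remainder $I_0$, with sizes $m_k=|I_k|$. The partition is unknown. Changing the sign of a factor only changes the sign of its coefficient, so we may assume that signs are aligned within themes.

Let $U$ be the $K\times G$ matrix with entries $U_{jk}=\mathbf 1\{j\in I_k\}/m_k$, and let $P$ be the orthogonal projection on its range. The theme portfolios are $g_t=U'f_t$. A coefficient vector $b=U\vartheta$ splits the theme price $\vartheta_k$ equally over $I_k$ and vanishes on $I_0$. Put $D=CU$ and $\hat D=\hat CU$.

Let $\iota_j$ be the $k$-th unit vector of $\mathbb R^G$ if $j\in I_k$ with $k\ge1$, and zero if $j\in I_0$. The population regression of each factor on the themes is

$$f_{jt}=(\iota_j+a_j)'g_t+z_{jt},\qquad\mathrm{Cov}(z_{jt},g_t)=0,\tag{3}$$

with the intercept absorbed in $z_{jt}$. We call $a_j$ the *cross-loading* of factor $j$.

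### 2.2 The grouping property

Let $\hat d$ be the smallest singular value of $\hat D$. When $\hat d>0$, an econometrician who knew the themes could compute

$$\tilde\theta=(\hat D'\hat D)^{-1}\hat D'\hat\mu,\qquad\tilde\alpha=\hat\mu-\hat D\tilde\theta.$$

Define also

$$\hat v=\max_j\|\widehat{\mathrm{Cov}}(R,z_j)\|,\qquad\gamma=\min\Big\{\frac{\lambda_2}{4}\min_{k\ge1}m_k,\ \lambda_1+\frac{\lambda_2(m_0-1)}2\Big\},$$

omitting the second term in $\gamma$ if $I_0$ is empty.

**Theorem 2.1 (Grouping of whole themes).** *Let $W=I$, $\Omega=\Omega_\omega$ and $\hat d>0$. If*

$$\max_j\Omega_\omega(Ua_j)+\hat v\Big(\|\tilde\alpha\|+\frac{\sqrt G\,\omega_1}{\hat d}\Big)<\gamma,\tag{4}$$

*then (1) has a unique solution. It has the form $\hat b=U\hat\theta$, and $\|\hat\theta-\tilde\theta\|\le\sqrt G\,\omega_1/\hat d^{\,2}$.*

Proof: see Appendix A.1.

Theorem 2.1 of Sun (2023) ties factors $i$ and $j$ if $\sigma(f_i-f_j)<\lambda_2/(\|\hat\mu\|\|\sigma_R\|)$, where $\sigma_R$ collects the standard deviations of the test assets. That condition is very demanding. Suppose that all factors have standard deviation $\sigma_f$ and that $\hat b\ne0$. Comparing the objective at $\hat b$ and at zero gives

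$$\tfrac12\lambda_2(K-1)\|\hat b\|_1\le\Omega_\omega(\hat b)\le\hat\mu'\hat C\hat b\le\|\hat\mu\|\|\sigma_R\|\sigma_f\|\hat b\|_1.$$

The pairwise condition therefore requires a correlation above $1-2/(K-1)^2$, which is about $0.9997$ when $K=81$.

Condition (4) differs in three ways. First, the tolerance grows with the size of the theme. Second, pricing errors replace mean returns. Third, only the part of $z_j$ that covaries with the test assets matters.

### 2.3 Asymptotic properties

Let $N,T\to\infty$. The number $K$ and the distribution of the data may vary with $T$. Put $\tilde g_t=g_t-\mathrm Eg_t$ and $\Sigma_g=\mathrm{Var}(g_t)$, and let $e_t=R_t-\mu_R-D\Sigma_g^{-1}\tilde g_t$ be the residual of returns on themes. Define

$$\theta=(D'D)^{-1}D'\mu_R,\qquad\alpha=\mu_R-D\theta,\qquad V=\Sigma_g^{-1}\mathrm{Var}\big(\tilde g_t(1-\theta'\tilde g_t)\big)\Sigma_g^{-1}.$$

**Assumption 1 (Random variables).** *The vectors $(R_t,f_t)$ are i.i.d. over $t$, and their coordinates have uniformly bounded sub-Gaussian norms.*

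**Assumption 2 (Pervasive themes).** *$G$ is fixed. The smallest eigenvalues of $\Sigma_g$, $D'D/N$ and $V$ are bounded away from zero. Moreover,*

$$\kappa:=\nu\big(1+\|\alpha\|\sqrt{T/N}\big)\to0,\qquad\text{where}\quad\nu^2=\frac{\|\mathrm{Var}(e_t)\|}N+\frac{\log(NK)}T.$$

**Assumption 3 (Cross-loadings).** *For a fixed $\epsilon>0$, $\max_j\Omega_\omega(Ua_j)\le\gamma-\epsilon\omega_1$.*

Assumption 2 says that the themes account for all pervasive comovement in the test assets and price them approximately. Assumption 3 requires each theme to hold a non-vanishing share of the factors. If they do and $\lambda_1\asymp K\lambda_2$, it holds whenever $\max_j\|a_j\|_1$ is below a small enough constant.

**Theorem 2.2 (Oracle property).** *Let Assumptions 1, 2 and 3 hold, with $W=I$, $\Omega=\Omega_\omega$ and*

$$\kappa\ll\sqrt T\,\omega_1/N\ll1.\tag{5}$$

*(a) With probability tending to one, $\hat b$ is unique and equals $U\hat\theta$ for some $\hat\theta$, it vanishes exactly on $I_0$, and different themes receive different magnitudes.*

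*(b) $\sqrt T(\hat\theta-\tilde\theta)\to0$ in probability, and $\sqrt T\,V^{-1/2}(\hat\theta-\theta)\to N(0,I_G)$ in distribution.*

Proof: see Appendix A.2.

By (a), the themes can be read from $\hat b$, and $V$ can then be estimated by sample moments. By (b), ordinary $t$-tests for theme prices are valid. If the themes are traded, correctly priced and Gaussian, $V$ is the asymptotic variance of the maximum likelihood estimator $\hat\Sigma_g^{-1}\bar g$.

The theorem needs no lower bound on the theme prices or on the gaps between them. The reason is that two columns of $\hat C$ in one theme differ, apart from cross-loadings, by $O_P(\nu\sqrt N)$, while their length is of order $\sqrt N$. A penalty can therefore be decisive within themes and negligible across them. This is consistent with the observation in Sun (2023, Figure 1) that loadings are much more correlated than the factors themselves.

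Some restriction on cross-loadings is needed, and for equal themes our constant is exact.

**Corollary 2.1 (Cross-loading threshold).** *Let Assumptions 1 and 2 and condition (5) hold, with $W=I$ and $\Omega=\Omega_\omega$. Suppose that $I_0$ is empty, that all themes have the same even size, and that $\lambda_1=\lambda_2/2$. Fix $\eta>0$.*

*(a) If $2\eta\sqrt{A_G}<1$ and $\max_j\|a_j\|\le\eta$, the conclusions of Theorem 2.2 hold.*

*(b) Suppose that $2\eta\sqrt{A_G}>1$ and that $0<\theta_1<\dots<\theta_G$ are fixed. Let $a_j=\pm\eta(1,3,\dots,2G-1)'/\sqrt{A_G}$, with each sign on half of every theme. Then, with probability tending to one, no solution of (1) is constant on themes.*

Proof: see Appendix A.3.

## 3 Comparison of weighting matrices

### 3.1 Benchmark design

We compare the weighting matrices in a model where HJ weighting is efficient in the classical sense. The number of themes may now be fixed or growing.

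**Assumption 4 (Gaussian benchmark).**

*(i) The returns $R_t$ are i.i.d. Gaussian with nonsingular covariance $\Sigma_R$, and $N<T$. The factors are traded: $f_t=B'R_t$ for some matrix $B$.*

*(ii) $I_0$ is empty, all themes have size $m\to\infty$, and $\Sigma_f:=\mathrm{Var}(f_t)=mP+\delta^2(I-P)$ for a fixed $\delta>0$.*

*(iii) $\mu_R=Cb^0$ with $b^0=U\theta$ and $\|\theta\|=O(1)$. With $\theta_0:=0$,*

$$\sqrt T\,\min_{1\le k\le G}(\theta_k-\theta_{k-1})/m\to\infty.$$

By (ii), $\Sigma_g=I$ and $a_j=0$, and the correlation within a theme tends to $1/(1+\delta^2)$. This resembles the correlated blocks in the simulation of Sun (2023). In (iii), $\|\theta\|$ is the maximal Sharpe ratio, and the distinct values in $b^0$ are separated by more than the sampling error. These two conditions imply $GK^2=o(T)$.

We measure error by

$$L(b)=(b-b^0)'\Sigma_f(b-b^0)=(\mu_R-Cb)'\Sigma_R^{-1}(\mu_R-Cb).$$

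This is the variance of the error in the SDF. It is also the squared HJ distance (Hansen and Jagannathan, 1997), in the form appropriate for excess returns (Kan and Robotti, 2008). The corresponding HJ weighting is $W=\hat\Sigma_R^{-1}$.

Call a convex function $\Omega:\mathbb R^K\to\mathbb R$ *symmetric* if it is invariant under permutations and sign changes of its arguments. This class includes zero, the LASSO, ridge, the Elastic Net and OWL with any nonnegative decreasing weights. For a given sample and weighting matrix, let $L^*$ be the infimum of $L(\hat b)$ over all symmetric convex penalties. The penalty may thus depend on the data and on $b^0$. Finally, put $\tau^2=(1+\|\theta\|^2)/T$.

### 3.2 Results

**Theorem 3.1 (HJ weighting).** *Let Assumption 4 hold and $W=\hat\Sigma_R^{-1}$.*

*(a) If $G^3/K\to0$, then*

$$L^*=(2+o_P(1))\,A_G\,\delta^2\tau^2\log(K/G^3).\tag{6}$$

*OWL attains the loss $(1+o_P(1))L^*$ with $\lambda_1=\lambda_2/2$ and $\lambda_2=2\delta\tau\big(\sqrt{2\log(K/G^3)}+3\big)/m$.*

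*(b) If $G^3/K\to\infty$, then*

$$L^*=(1+o_P(1))\,K\tau^2,\tag{7}$$

*and the unpenalized estimator attains the loss $(1+o_P(1))L^*$.*

*If $N^2=O(T)$, the right-hand sides of (6) and (7) are also lower bounds for $L^*$ under the second-moment weighting $W=(T^{-1}\sum_tR_tR_t')^{-1}$.*

Proof: see Appendix A.4.

Let $\theta^{ML}=\hat\Sigma_g^{-1}\bar g$ be the maximum likelihood estimator with known themes. We write $X\asymp_PY$ if $X/Y$ and $Y/X$ are both $O_P(1)$.

**Theorem 3.2 (Identity weighting).** *Let Assumption 4 hold and $W=I$. Suppose that $\max_i\mathrm{Var}(R_{it})$ and $\|\mathrm{Var}(e_t)\|$ are bounded, that the smallest eigenvalue of $(G/N)D'D$ is bounded away from zero, and that $G^4\log N=o(N)$. Use OWL with*

$$\lambda_1=\lambda_2/2,\qquad\lambda_2=\frac{N^{3/4}(\log N)^{1/4}}{K\sqrt T}.$$

*Then $\hat b$ is constant on themes with probability tending to one, and*

$$L(\hat b)=(1+o_P(1))\,L(U\theta^{ML})\asymp_PG/T.$$

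Proof: see Appendix A.5.

When both theorems apply, they give the following orders of the squared error.

| Estimator | $G^3\ll K$ | $G^3\gg K$ |
|---|---|---|
| Maximum likelihood, known themes | $G/T$ | $G/T$ |
| OWL, identity weighting | $G/T$ | $G/T$ |
| Best symmetric convex penalty, HJ weighting | $G^3\log(K/G^3)/T$ | $K/T$ |
| No penalty, HJ weighting | $K/T$ | $K/T$ |

The assumptions are compatible. Take $G\sim K^a$ with $1/3<a<1/2$, $N=K^2$, $T=K^4$ and $\theta_k=kG^{-3/2}$. Let the test assets be the factors themselves and $N-K$ further portfolios, spread evenly over the themes. Each further portfolio equals its theme plus independent standard normal noise. Then $D'D=(N/G)I$, both theorems apply, and the HJ-weighted error exceeds the identity-weighted error by a factor of order $K^{1-a}$.

### 3.3 Discussion

Under HJ weighting, the objective depends on the factor returns alone. The further test assets are discarded, because they say nothing about the prices of known traded themes. They do show which combinations of factors are pervasive. Identity weighting keeps this information, since the curvature of its objective in the theme directions is at least of order $N/G$. The penalty still has to stack the themes, but doing so now moves their prices very little.

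The results have four limits.

First, Theorem 3.1 concerns estimators of the form (1). It does not cover refitting, rescaling, or penalties that treat factors differently according to estimated correlations. It also leaves out the boundary case $G^3\asymp K$.

Second, the benchmark requires a long sample. Only the results of Section 2 allow $N$ or $K$ to exceed $T$.

Third, the asymptotic results assume independence over time and use deterministic tuning. We make no claim about cross-validation.

Fourth, Theorem 2.2 does not assume that the true coefficients are equal within themes. The ties it produces reveal common exposures. They are not evidence that the tied factors have equal true risk prices.

## 4 Conclusion

The weighting matrix determines what it costs a penalty to group correlated factors. In our Gaussian benchmark, HJ weighting imposes a cost that is cubic in the number of themes. The linear OWL weights minimize that cost when $G^3\ll K$, and no symmetric convex penalty gives a first-order gain when $G^3\gg K$. With pervasive themes, small cross-loadings and enough test assets, identity weighting makes the cost negligible. For a fixed number of themes, it also permits standard inference on their prices directly from the OWL estimate.

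## Appendix

## A Proof of theorems

### A.1 Proof of Theorem 2.1

**Lemma 1.** *Let $x\in\mathbb R^K$ satisfy $Px=0$, $|x_j|\le\lambda_1+\lambda_2(m_0-1)/2$ for $j\in I_0$, and*

$$\sum_{j\in J}x_j\le\frac{\lambda_2}2|J|(m_k-|J|)\qquad\text{for all }J\subset I_k,\ k\ge1.\tag{A.1}$$

*Then $\Omega_\omega(b)\ge\Omega_\omega(Pb)+x'b$ for all $b$. The hypotheses hold if $Px=0$ and $\|x\|_\infty\le\gamma$.*

*Proof.* In (2), write $\max(|b_i|,|b_j|)=\frac12|b_i-b_j|+\frac12|b_i+b_j|$. Remove the terms $\frac{\lambda_2}2|b_i-b_j|$ with $i$ and $j$ in the same theme, and all terms that involve only $I_0$.

The remainder $\Psi$ is convex. It is invariant under permutations within themes and under $b_{I_0}\mapsto-b_{I_0}$. Averaging over these transformations gives $\Psi(b)\ge\Psi(Pb)=\Omega_\omega(Pb)$.

It remains to show that the removed terms are at least $x'b$. Those for $I_0$ are at least $(\lambda_1+\lambda_2(m_0-1)/2)\|b_{I_0}\|_1\ge\sum_{I_0}x_jb_j$. For a theme $I_k$, put $J_y=\{j\in I_k:b_j>y\}$. Since $x$ sums to zero on $I_k$,

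$$\sum_{j\in I_k}x_jb_j=\int_{\mathbb R}\sum_{j\in J_y}x_j\,dy\le\frac{\lambda_2}2\int_{\mathbb R}|J_y|(m_k-|J_y|)\,dy=\frac{\lambda_2}2\sum_{i<j\in I_k}|b_i-b_j|.$$

Finally, if $Px=0$ and $\|x\|_\infty\le\gamma$, then

$$\sum_{j\in J}x_j\le\gamma\min(|J|,m_k-|J|)\le\frac{2\gamma}{m_k}|J|(m_k-|J|),$$

which gives (A.1). □

*Proof of Theorem 2.1.* Let $\hat\theta$ minimize $\frac12\|\hat\mu-\hat D\vartheta\|^2+\Omega_\omega(U\vartheta)$ over $\vartheta$. Put $r=\hat\mu-\hat D\hat\theta$ and $q=\hat D'r$. The first-order condition is

$$q'\vartheta\le\Omega_\omega(U\vartheta)\quad\text{for all }\vartheta,\ \text{with equality at }\hat\theta.\tag{A.2}$$

Since $\Omega_\omega(U\vartheta)\le\omega_1\|\vartheta\|_1$, we have $\|q\|\le\sqrt G\omega_1$. Also $\tilde\theta-\hat\theta=(\hat D'\hat D)^{-1}q$ and $r=\tilde\alpha+\hat D(\hat D'\hat D)^{-1}q$. Hence

$$\|\hat\theta-\tilde\theta\|\le\sqrt G\omega_1/\hat d^{\,2},\qquad\|r\|\le\|\tilde\alpha\|+\sqrt G\omega_1/\hat d.\tag{A.3}$$

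Put $c=\hat C'r$. By (3),

$$c_j=\iota_j'q+x_j,\qquad x_j=a_j'q+\widehat{\mathrm{Cov}}(R,z_j)'r.\tag{A.4}$$

We have $Px=0$ because $U'c=q$. By (A.2), (A.3) and (4), $\|x\|_\infty<\gamma$.

Fix $b$ and put $\vartheta=\sum_jb_j\iota_j$, so that $Pb=U\vartheta$. Apply Lemma 1 to $x+\epsilon(b-Pb)$ with a small $\epsilon>0$. Together with (A.2), this gives

$$\Omega_\omega(b)\ge q'\vartheta+x'b+\epsilon\|b-Pb\|^2=c'b+\epsilon\|b-Pb\|^2.$$

Moreover, $\Omega_\omega(U\hat\theta)=c'U\hat\theta$. The objective (1) at $b$ therefore exceeds its value at $U\hat\theta$ by

$$\tfrac12\|\hat C(b-U\hat\theta)\|^2+\Omega_\omega(b)-c'b.$$

This is positive unless $b=U\vartheta$ and $\hat D(\vartheta-\hat\theta)=0$, that is, unless $b=U\hat\theta$. □

### A.2 Proof of Theorem 2.2

By Assumptions 1 and 2, $\theta$, the entries of $D$ and the coefficients in (3) are bounded. The coordinates of $g_t$, $z_t$ and $e_t$ are uniformly sub-Gaussian. Also, $\kappa\to0$ implies $\nu\to0$ and $\|\alpha\|=o(\sqrt N)$.

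*Step 1: condition (4).* We have

$$\|\mathrm{Cov}(R,z_j)\|=\|\mathrm{Cov}(e,z_j)\|\le\|\mathrm{Var}(e_t)\|^{1/2}\sigma(z_j).$$

By Bernstein's inequality and a union bound, the $NK$ sample covariances of $R_i$ with $z_j$ have maximal error $O_P(\sqrt{\log(NK)/T})$. Thus $\hat v=O_P(\nu\sqrt N)$.

Put $y=\hat\mu-\hat D\theta$. Second-moment bounds give

$$\|\hat D-D\|=O_P(\sqrt{N/T}),\qquad\|\tilde\alpha\|\le\|y\|=O_P(\|\alpha\|+\sqrt{N/T}).$$

In particular, $\hat d^{-2}=O_P(1/N)$. The second term on the left of (4) is therefore $O_P(N\kappa/\sqrt T+\nu\omega_1)$, which is $o_P(\omega_1)$ by (5).

By Assumption 3, condition (4) holds with probability tending to one. Theorem 2.1 then gives $\hat b=U\hat\theta$ and $\|\hat\theta-\tilde\theta\|=O_P(\omega_1/N)=o_P(T^{-1/2})$.

*Step 2: normality.* Put $h=\bar g-\mathrm Eg_t-(\hat\Sigma_g-\Sigma_g)\theta$. Then

$$y=\alpha+D\Sigma_g^{-1}h+\bar e-\widehat{\mathrm{Cov}}(e,g)\theta,\qquad\tilde\theta-\theta=(\hat D'\hat D)^{-1}\hat D'y.$$

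We have $D'\alpha=0$ and $(\hat D-D)'y/N=o_P(T^{-1/2})$.

The vector $u_t=D'e_t/N$ is uniformly sub-Gaussian, has mean zero, and is uncorrelated with $g_t$. It satisfies $\mathrm E\|u_t\|^2=O(\nu^2)$, so

$$\mathrm E\|u_t\|^2\|\tilde g_t\|^2\le(\mathrm E\|u_t\|^2)^{1/2}(\mathrm E\|u_t\|^2\|\tilde g_t\|^4)^{1/2}\to0.$$

Hence $\bar u-\widehat{\mathrm{Cov}}(u,g)\theta=o_P(T^{-1/2})$, and $\tilde\theta-\theta=\Sigma_g^{-1}h+o_P(T^{-1/2})$. Finally,

$$h=\frac1T\sum_t\{\tilde g_t(1-\theta'\tilde g_t)+\Sigma_g\theta\}+O_P(1/T).$$

The summands are centred and have bounded fourth moments. Lyapunov's theorem proves (b).

*Step 3: separation.* Each event $\hat\theta_k=0$ or $\hat\theta_k/m_k=\pm\hat\theta_l/m_l$, with $k\ne l$, places $\sqrt TV^{-1/2}(\hat\theta-\theta)$ in a deterministic hyperplane. Weak convergence to $N(0,I_G)$ is uniform over convex sets (Ranga Rao, 1962). Each of these finitely many events therefore has probability tending to zero, which proves (a). □

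### A.3 Proof of Corollary 2.1

Let $m$ be the common size and put $\ell=\lambda_2m/2$. Divide the weights, in increasing order, into $G$ blocks of size $m$. The $k$-th block has mean $(2k-1)\ell$, and its upper half has mean $(2k-1)\ell+\ell/2$. Also $\gamma=\ell/2$ and $\omega_1\le2G\ell$.

(a) By the Cauchy–Schwarz inequality, $\Omega_\omega(Ua_j)\le\ell\sqrt{A_G}\,\eta$. So Assumption 3 holds.

(b) A solution that is constant on themes must be the vector $U\hat\theta$ of Appendix A.1. The bounds on $\hat\theta$ and $r$ in Appendices A.1 and A.2 do not use Assumption 3. Hence, with probability tending to one, $0<\hat\theta_1<\dots<\hat\theta_G$, and then $q_k=(2k-1)\ell$.

Let $J$ be the half of $I_1$ with the positive sign. By (A.4), $c_j=\ell+\eta\sqrt{A_G}\,\ell+o_P(\ell)$ uniformly on $J$. Raising the coefficients in $J$ by a small common amount changes the objective at the rate

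$$\frac m2\Big(\ell+\frac\ell2\Big)-\sum_{j\in J}c_j=\frac{m\ell}2\Big(\frac12-\eta\sqrt{A_G}+o_P(1)\Big).$$

This rate is negative with probability tending to one, so $U\hat\theta$ is not a solution. □

### A.4 Proof of Theorem 3.1

**Preliminaries.** Since $\hat C=\hat\Sigma_RB$, the objective is $\frac12b'\hat\Sigma_fb-\bar f'b+\Omega(b)$ up to a constant. Put

$$\Delta=\hat b-b^0,\qquad\xi=\bar f-\hat\Sigma_fb^0,\qquad c=\bar f-\hat\Sigma_f\hat b=\xi-\hat\Sigma_f\Delta,$$

and write $L=L(\hat b)$. The first-order condition is $c\in\partial\Omega(\hat b)$. For any signed permutation $Q$, it gives $c'(Q\hat b-\hat b)\le\Omega(Q\hat b)-\Omega(\hat b)=0$. Hence

$$\hat b_j>0\ \Rightarrow\ c_j\ge0,\qquad\hat b_i>\hat b_j\ \Rightarrow\ c_i\ge c_j.\tag{A.5}$$

The lower bounds use no other property of $\Omega$.

Write $x^\perp=(I-P)x$, and let $\bar x_k$ be the mean of $x$ on $I_k$. Define

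$$\|x\|_*^2=x'\Sigma_f^{-1}x=\|U'x\|^2+\|x^\perp\|^2/\delta^2.$$

Since $K=o(T)$, we have $\|\Sigma_f^{-1/2}\hat\Sigma_f\Sigma_f^{-1/2}-I\|=o_P(1)$ (Vershynin, 2012). Uniformly over penalties, therefore,

$$\|\xi-c\|_*=(1+o_P(1))\sqrt L.\tag{A.6}$$

For $m\ge\delta^2$, we also have $\|\Delta\|^2\le L/\delta^2$ and $\|c\|^2\le m\|c\|_*^2$.

Under Assumption 4, $g_t\sim N(\theta,I)$ and $z_t=f_t^\perp\sim N(0,\delta^2(I-P))$ are independent. Moreover, $\xi=T^{-1}\sum_tf_t\{1-\theta'(g_t-\bar g)\}$. Conditioning on $g_1,\dots,g_T$, and enlarging the probability space if needed, we obtain

$$\xi^\perp=\delta\hat\tau Z^\perp,\qquad\hat\tau^2=\frac{1+\theta'\hat\Sigma_g\theta}T=\tau^2\big(1+O_P(T^{-1/2})\big),\qquad\|U'\xi\|=O_P(\sqrt G\tau),\tag{A.7}$$

where $Z\sim N(0,I_K)$. The last bound holds because each coordinate of $U'\xi=\bar g-\hat\Sigma_g\theta$ has mean square $O(1/T)$.

The statements below hold on events that do not depend on the penalty and whose probability tends to one.

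**Lower bound in (a).** Put $\Lambda=\log(K/G^3)$, so that $m=G^2e^\Lambda$. Fix $\epsilon\in(0,1)$ and let $s=\sqrt{2(1-\epsilon)\Lambda}$. It suffices to consider solutions with $L\le2A_G\delta^2\tau^2\Lambda$.

Call an index $j$ *spoiled* if $|\Delta_j|\ge\tau$ or $|(\xi-c)^\perp_j|\ge\delta\hat\tau$. By (A.6), there are $O(G^3\Lambda)$ spoiled indices. By Assumption 4(iii), the unspoiled coefficients are positive and strictly ordered by theme. By (A.5), the corresponding values $c_j$ are nonnegative and weakly ordered by theme.

Let $n=\frac m2\Pr(Z_1\ge s+2)$. For large $T$, $n\ge G^2e^{\epsilon\Lambda/2}$. By Chebyshev's inequality, outside an event of probability $O(G/n+G/m)=o(1)$, every theme satisfies the following:

- $|\bar Z_k|\le1$;
- at least $n$ of its indices have $Z_j\ge s+2$;
- at least $n$ of its indices have $Z_j\le-s-2$.

Call a theme *wide* if both of these tails contain an unspoiled index. At most $O(G^3\Lambda/n)=o(G)$ themes are not wide. The number of wide themes is thus $G'=(1-o(1))G$.

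A wide theme contains unspoiled indices $i$ and $j$ with

$$c_i\ge\bar c_k+\delta\hat\tau s,\qquad c_j\le\bar c_k-\delta\hat\tau s.$$

By the ordering, the first wide theme has $\bar c_k\ge\delta\hat\tau s$. Each later wide theme has a mean at least $2\delta\hat\tau s$ above that of the preceding one. Hence $\|U'c\|\ge\sqrt{A_{G'}}\,\delta\hat\tau s$. By (A.6) and (A.7),

$$(1+o_P(1))\sqrt L\ge\|U'c\|-\|U'\xi\|\ge(1-o_P(1))\sqrt{A_G}\,\delta\tau s.$$

Letting $\epsilon\downarrow0$ gives the lower bound in (6).

**Upper bound in (a).** Now let $s=\sqrt{2\Lambda}$ and $\ell=\lambda_2m/2=\delta\tau(s+3)$. Let $Y_j$ be $Z_j$ truncated to $[-s,s]$, and put $x=\delta\tau Y^\perp$.

We first verify (A.1). By Chebyshev's inequality, $\sum_{I_k}Z_j^2\le4m$ for all $k$, outside an event of probability $O(G/m)$. Then $|\bar Y_k|\le2$ and $\|Y^\perp_{I_k}\|\le2\sqrt m$. For $J\subset I_k$ with $|J|=pm$ and $0<p\le1/2$, it follows that

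$$\frac1{|J|}\Big|\sum_{j\in J}x_j\Big|\le\delta\tau\min\Big(s+2,\frac2{\sqrt p}\Big)\le\ell(1-p).$$

For the last inequality, use the first term of the minimum if $p\le1/(s+3)$. Otherwise use the second, since $2\sqrt{s+3}\le(s+3)/2$ once $s\ge13$. Passing to complements gives (A.1) for all $J$.

Put $c^0_j=(2k-1)\ell+x_j$ for $j\in I_k$. Assigning the $k$-th lowest block of weights to $I_k$ shows that

$$\Omega_\omega(Pb)\ge\sum_k(2k-1)\ell\sum_{j\in I_k}b_j,$$

with equality at $b^0$. Lemma 1 therefore gives $c^0\in\partial\Omega_\omega(b^0)$.

Subdifferentials are monotone, so $(c-c^0)'\Delta\ge0$. That is,

$$\Delta'\hat\Sigma_f\Delta\le(\xi-c^0)'\Delta\le\|\xi-c^0\|_*\sqrt L.$$

Consequently,

$$(1-o_P(1))\sqrt L\le\|\xi-c^0\|_*\le\sqrt{A_G}\,\ell+\|U'\xi\|+|\hat\tau-\tau|\|Z\|+\tau\|Z-Y\|.$$

We have $\mathrm E\|Z-Y\|^2=K\,\mathrm E(|Z_1|-s)_+^2\le Ke^{-s^2/2}=G^3$. The last three terms are thus $O_P(G^{3/2}\tau)=o_P(\sqrt{A_G}\,\ell)$. This proves (a).

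**Part (b).** By (A.7) and $m\to\infty$, $\|\xi\|_*^2=(1+o_P(1))K\tau^2$. The unpenalized estimator has $c=0$, so (A.6) gives its loss and the upper bound in (7).

For the lower bound, consider a solution with $L\le K\tau^2$. Then $\|c\|_*\le3\sqrt K\tau$, and so $\|c\|^2\le9mK\tau^2$. Fix $\epsilon\in(0,1/6)$ and put $M=3\tau\sqrt{m/\epsilon}$. We discard indices in three steps.

1. Discard those with $|\Delta_j|\ge\min_k(\theta_k-\theta_{k-1})/(2m)$. By Assumption 4(iii), there are $o(K)$ of them.
2. Discard those with $|c_j|>M$. There are at most $\epsilon K$ of them.
3. By (A.5), the remaining values $c_j$ lie in $[0,M]$ and are ordered by theme. The lengths of their ranges within themes therefore sum to at most $M$. Discard every theme whose range is longer than $M/(\epsilon G)$. There are at most $\epsilon G$ such themes.

The set $J$ of remaining indices has $|J|\ge(1-3\epsilon)K$. Let $\mathcal V_J$ be the space of vectors that are constant on $J\cap I_k$ for each $k$. It contains the range of $P$, and its dimension is at most $G+3\epsilon K$.

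Since $m/G^2=K/G^3\to0$, we have $M/(\epsilon G)=o(\tau)$. Hence $\mathrm{dist}(c,\mathcal V_J)=o(\sqrt K\tau)$, and

$$\delta\|\xi-c\|_*\ge\|(\xi-c)^\perp\|\ge\delta\hat\tau\,\mathrm{dist}(Z,\mathcal V_J)-o(\sqrt K\tau).\tag{A.8}$$

Let $\Pi_J$ be the orthogonal projection on $\mathcal V_J$, and let $H$ be the binary entropy function in nats. There are at most $e^{KH(3\epsilon)}$ possible sets $J$. For each of them, $\mathrm E\exp(\|\Pi_JZ\|^2/4)=2^{\dim\mathcal V_J/2}$. By a union bound, with probability at least $1-e^{-\epsilon K/4}$,

$$\max_J\|\Pi_JZ\|^2\le4KH(3\epsilon)+2G+7\epsilon K.$$

Since $G=o(K)$, it follows that

$$\mathrm{dist}^2(Z,\mathcal V_J)\ge\big(1-4H(3\epsilon)-7\epsilon-o_P(1)\big)K$$

uniformly in $J$. Combining this with (A.6) and (A.8), and letting $\epsilon\downarrow0$, proves (7).

**Second-moment weighting.** Let $W=(\hat\Sigma_R+\hat\mu\hat\mu')^{-1}$ and $\hat S=\hat\mu'\hat\Sigma_R^{-1}\hat\mu$. The vector $c=\hat C'W(\hat\mu-\hat C\hat b)$ still satisfies (A.5). The Sherman–Morrison formula gives

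$$\xi-c=\frac{\hat S-\bar f'b^0}{1+\hat S}\,\bar f+\hat C'W\hat C\Delta,\qquad0\preceq\hat C'W\hat C\preceq\hat\Sigma_f.$$

The statistic $\hat S$ is distributed as a ratio $\chi^2_N(T\|\theta\|^2)/\chi^2_{T-N}$ of independent variables, the first noncentral. If $N^2=O(T)$, both $\hat S$ and $\bar f'b^0=\theta'\bar g$ equal $\|\theta\|^2+O_P(T^{-1/2})$. Also $\|\bar f\|_*=O_P(1)$. Hence, uniformly over penalties,

$$\|\xi-c\|_*\le(1+o_P(1))\sqrt L+O_P(\tau).$$

The lower bounds use (A.6) only as an upper bound on $\|\xi-c\|_*$, and the additional $O_P(\tau)$ is negligible in both. □

### A.5 Proof of Theorem 3.2

Put $\zeta=(G^4\log N/N)^{1/4}\to0$. Then

$$K\lambda_2=\frac{\zeta N}{G\sqrt T},\qquad\omega_1\le K\lambda_2,\qquad\gamma=\frac{K\lambda_2}{4G}.$$

Recall that $a_j=0$, $\alpha=0$ and $K\le N<T$. The bounds used in Step 1 of Appendix A.2 now give

$$\hat v=O_P(\sqrt{\log N}),\qquad\|\tilde\alpha\|=O_P(\sqrt{N/T}),\qquad\|\hat D-D\|=O_P(\sqrt{NG/T})=O_P(\sqrt G).$$

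Since $G^2=o(N)$, it follows that $\hat d^{-2}=O_P(G/N)$. The left side of (4) is therefore

$$O_P\Big(\sqrt{N\log N/T}+GK\lambda_2\sqrt{\log N/N}\Big)=O_P(\zeta\gamma+\zeta^2\gamma)=o_P(\gamma).$$

By Theorem 2.1, $\hat b=U\hat\theta$ with probability tending to one, and $\|\hat\theta-\tilde\theta\|=O_P(\zeta\sqrt{G/T})$.

Next we compare $\tilde\theta$ with $\theta^{ML}$. Here $R_t=Dg_t+e_t$, where $e_t$ is centred and independent of $g_t$. Thus

$$y:=\hat\mu-\hat D\theta^{ML}=\bar e-\widehat{\mathrm{Cov}}(e,g)\theta^{ML}.$$

Given $g_1,\dots,g_T$, this vector is centred Gaussian with covariance $(1+\bar g'\hat\Sigma_g^{-1}\bar g)\mathrm{Var}(e_t)/T$. The scalar factor $1+\bar g'\hat\Sigma_g^{-1}\bar g$ is $O_P(1)$, and $\mathrm{tr}(D'D)=O(N)$. So both $\|y\|$ and $\|D'y\|$ are $O_P(\sqrt{N/T})$. Therefore

$$\|\tilde\theta-\theta^{ML}\|\le\hat d^{-2}\big(\|D'y\|+\|\hat D-D\|\|y\|\big)=O_P\Big(\frac G{\sqrt N}\sqrt{\frac GT}\Big)=o_P\Big(\sqrt{\frac GT}\Big).$$

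Finally, $L(U\vartheta)=\|\vartheta-\theta\|^2$ for every $\vartheta$. Also $\theta^{ML}-\theta=\hat\Sigma_g^{-1}(\bar g-\hat\Sigma_g\theta)$, with $\|\hat\Sigma_g-I\|=o_P(1)$. The quantity $T\|\bar g-\hat\Sigma_g\theta\|^2$ is $O_P(G)$ by (A.7). Given $\hat\Sigma_g$, it is a noncentral chi-squared variable with $G$ degrees of freedom, so it stochastically dominates $\chi^2_G$. Hence $\|\theta^{ML}-\theta\|^2\asymp_PG/T$. Since $\|\hat\theta-\theta^{ML}\|=o_P(\sqrt{G/T})$, the theorem follows. □
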